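# Inner products of neural networks approximate positive-definite similarities: a short proof via Bernstein averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given for the theorem of Okuno, Hada and Shimodaira (2018) that inner products of two-layer neural networks uniformly approximate every continuous positive-definite similarity across views. The existing proof rests on Mercer's theorem and the universal approximation theorem. The present proof needs neither. We factorize one finite Gram matrix and average its factors with binomial weights. In suitable coordinates the resulting features are finite sums of exponentials, and each exponential is approximated by an explicit staircase of hidden units. The argument takes about a page and covers all the kernels, views and activation functions of the original statement.

**Table 1.** Approximation proofs for inner products of networks. (Sym): the same network on both sides within a view. (Unif): the error bound holds at every point. (1H): one hidden layer suffices. (NoM): Mercer's theorem is not used. (NoU): no universal approximation theorem is used.

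| | (Sym) | (Unif) | (1H) | (NoM) | (NoU) |
|---|:-:|:-:|:-:|:-:|:-:|
| Okuno et al. (2018) | ✓ | ✓ | ✓ | | |
| Wright and Gonzalez (2021) | | ✓ | ✓ | ✓ | |
| Altabaa and Lafferty (2024), symmetric case | ✓ | ✓ | ✓ | | |
| Altabaa and Lafferty (2024), asymmetric case | | | | ✓ | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ | ✓ |

## 1. Introduction

Data of different types, such as images and words, are often compared by mapping them into one Euclidean space. Each type is called a "view". In Probabilistic Multi-view Graph Embedding (Okuno et al., 2018, PMvGE), every view has its own neural network, and two data vectors are compared through the inner product of the outputs. The main theorem of that work, Theorem 5.1, shows that this model is as expressive as one built on any other continuous positive-definite (PD) kernel.

The original proof calls on two substantial results. Mercer's theorem supplies finite-dimensional features. Its usual proof requires the spectral theorem for compact operators and a further argument for uniform convergence. The universal approximation theorem (UAT) then turns the features into networks. Its proof by Cybenko (1989) requires the Hahn–Banach theorem, the Riesz representation theorem and Fourier transforms of measures.

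Both results give more than is needed. Orthogonality of the eigenfunctions is never used, and the UAT is required only because nothing beyond continuity is known about these functions. We therefore choose features that can be written down, in a form that hidden units reproduce directly.

This paper makes the following contributions.

(1) We prove the theorem, restated in Section 3.2, at full strength. The background consists of three facts: a positive semidefinite matrix has the form $V^\top V$, the distribution $\mathrm{Bin}(n,u)$ has mean $nu$ and variance $nu(1-u)$, and a continuous function on a cube is bounded and uniformly continuous.

(2) We show in Section 3.3 that the feature dimension can be bounded in terms of the kernel and the accuracy alone, with an explicit bound for Lipschitz kernels.

## 2. Related works

**Proofs for PD similarities:** Okuno et al. (2018) truncate the Mercer series and apply the UAT to each term. Okuno et al. (2019) build on that proof to treat conditionally PD kernels and error rates. Altabaa and Lafferty (2024, Section 2) take the same two steps and count the neurons. We know of no earlier proof of the theorem that dispenses with both results.

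**Two different networks:** Wright and Gonzalez (2021) adapt and streamline the argument of Okuno et al. for arbitrary continuous functions of two variables, still using the UAT. Li et al. (2026) obtain rates for two deep ReLU encoders. Closest to our construction is Altabaa and Lafferty (2024, Section 3), who factorize a matrix of sampled values. They select its rows by a Voronoi quantizer with two layers of threshold units, and their bound holds almost everywhere. These results allow different networks on the two sides, so they do not cover the within-view case.

**Sources of the ingredients:** Binomial averaging is the idea of Bernstein (1912), and the quadratic bound used to estimate its error is familiar from Korovkin (1953). That a PD kernel stays PD when its sampled values are averaged against a partition of unity is folklore. Otten et al. (2026) study a different preservation question, in which the Bernstein operator acts on the profile of an isotropic kernel on the circle.

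Exponentials are a classical route to the density of networks (see Pinkus, 1999). In particular, Ritter (1999) passes between algebraic polynomials, exponential polynomials and networks. Staircases of sigmoids appear in Hornik et al. (1989), and Monico (2024) gives another elementary approach to the UAT, with three hidden layers. Our contribution is to combine these classical devices so that a single Bernstein average both makes the kernel finite-dimensional and reduces the network approximation to one function of one variable.

## 3. Bernstein averaging approximates every PD similarity

### 3.1 Preliminaries

Let $D$ be the number of views and let $M,M'>0$. We write $\mathcal X_d:=[-M,M]^{p_d}$ for $d=1,\dots,D$, and $\mathcal Y:=[-M',M']^{K_*}$. A symmetric function $g_*:\mathcal Y^2\to\mathbb R$ is a *PD kernel* if the matrix $(g_*(y_i,y_j))_{i,j}$ is positive semidefinite for every finite list of points $y_i\in\mathcal Y$.

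A *network* for view $d$, with $T$ hidden units and $K$ outputs, is a map

$$
f^{(d)}_\psi(x)=A^d\,\sigma(B^dx+c^d),\qquad A^d\in\mathbb R^{K\times T},\quad B^d\in\mathbb R^{T\times p_d},\quad c^d\in\mathbb R^T, \tag{1}
$$

where the activation function $\sigma$ acts on each entry.

### 3.2 One Gram matrix gives the networks for all views

On a finite grid, factorizing the Gram matrix gives feature vectors that reproduce the similarity exactly. For a general input, we move to a random nearby grid point and take the expected feature vector. By independence, the inner product of two such expectations is an expected similarity, which is close to the true one.

We choose the probabilities to be polynomials in $\exp(x_1),\dots,\exp(x_{p_d})$. Every monomial is then of the form $\exp\langle b,x\rangle$. Like a hidden unit, it depends on $x$ through a single linear form.

**Theorem 3.1** (Okuno et al., 2018, Theorem 5.1). Suppose that $g_*$ is a continuous PD kernel on $\mathcal Y$ and that each $f_*^{(d)}:\mathcal X_d\to\mathcal Y$ is continuous. Suppose that $\sigma$ is either ReLU, or continuous, bounded, non-decreasing and non-constant. For every $\varepsilon>0$ there are $K_0,T_0\in\mathbb N$ such that, whenever $K\ge K_0$ and $T\ge T_0$, some networks (1) satisfy

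$$
\Big|\,g_*\big(f_*^{(d)}(x),f_*^{(e)}(x')\big)-\big\langle f_\psi^{(d)}(x),f_\psi^{(e)}(x')\big\rangle\Big|<\varepsilon \tag{2}
$$

for all $d,e\in\{1,\dots,D\}$, $x\in\mathcal X_d$ and $x'\in\mathcal X_e$. The biases may be chosen with $c^1=\dots=c^D$.

Supplement A contains the whole proof. A reader who grants the UAT, as the original proof does, can omit Step 2 there. Step 1 alone takes the place of Mercer's theorem.

**Illustrative example.** Take $D=p_1=K_*=M'=1$ and $g_*(y,y')=\min(|y|,|y'|)$. Let $f_*(x)=u\in[0,1]$ be the coordinate defined in (3) below. The grid point $j/n$ can be given the vector $n^{-1/2}(1,\dots,1,0,\dots,0)\in\mathbb R^n$ with $j$ ones. Averaging over $nZ\sim\mathrm{Bin}(n,u)$ gives the features

$$
h_k(x)=n^{-1/2}\,\mathbb P(nZ\ge k),\qquad k=1,\dots,n.
$$

Each is a linear combination of $1,\exp(x),\dots,\exp(nx)$. With an independent $nZ'\sim\mathrm{Bin}(n,u')$, we have $\langle h(x),h(x')\rangle=E\min(Z,Z')$. This differs from $\min(u,u')$ by at most $(\operatorname{Var}Z+\operatorname{Var}Z')^{1/2}\le(2n)^{-1/2}$.

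### 3.3 The dimension need not depend on the views

The dimension obtained from Mercer's theorem depends only on $g_*$ and $\varepsilon$. This is not part of the statement of Theorem 3.1, but it also follows from our construction.

**Proposition 3.1.** In Theorem 3.1, $K_0$ can be chosen to depend only on $g_*$ and $\varepsilon$. If $g_*$ is $L$-Lipschitz in each argument for the maximum norm, with $L>0$, then $K_0=\lceil 8LM'/\varepsilon\rceil^{K_*}$ suffices.

See Supplement B for the proof. We make no claim that these sizes are optimal. For smooth kernels, a spectral expansion may need far fewer features.

## 4. Conclusion

We proved the approximation theorem for PMvGE from a matrix factorization, a binomial variance and a staircase. Positive-definiteness enters only through one finite matrix, and the activation function is needed only to approximate the exponential function on an interval.

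## References

Altabaa, A. and Lafferty, J. (2024). Approximation of relation functions and attention mechanisms. arXiv:2402.08856.

Bernstein, S. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2(4):303–314.

Hornik, K., Stinchcombe, M., and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, 2(5):359–366.

Korovkin, P. P. (1953). On convergence of linear positive operators in the space of continuous functions. *Doklady Akademii Nauk SSSR*, 90:961–964.

Li, Y., Zhang, Z., Ying, Y., and Zhou, D.-X. (2026). Approximation in contrastive representation learning. arXiv:2610.15388.

Monico, C. (2024). An elementary proof of a universal approximation theorem. arXiv:2406.10002.

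Okuno, A., Hada, T., and Shimodaira, H. (2018). A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. In *ICML*. arXiv:1802.04630.

Okuno, A., Kim, G., and Shimodaira, H. (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. In *AISTATS*. arXiv:1810.03463.

Otten, M., Nguyen, N., and Watts, T. (2026). Preservation of positive-definiteness by Bernstein operators on the circle. arXiv:2608.04836.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195.

Ritter, G. (1999). Efficient estimation of neural weights by polynomial approximation. *IEEE Transactions on Information Theory*, 45(5).

Wright, M. A. and Gonzalez, J. E. (2021). Transformers are deep infinite-dimensional non-Mercer binary kernel machines. arXiv:2106.01506.

---

# Supplementary Material

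## A. Proof of Theorem 3.1

**Step 1: Averaging the factors of a Gram matrix.** Identify $x\in\mathcal X_d$ with $u\in[0,1]^{p_d}$ through the homeomorphism

$$
u_k=\frac{\exp(x_k)-\exp(-M)}{\exp(M)-\exp(-M)},\qquad k=1,\dots,p_d, \tag{3}
$$

and put $G_{de}(u,u'):=g_*(f_*^{(d)}(x),f_*^{(e)}(x'))$. By uniform continuity, there is $\delta>0$ such that each $G_{de}$ changes by at most $\varepsilon/4$ between points at Euclidean distance at most $\delta$. With $C:=2\max|g_*|/\delta^2$, it follows that for all arguments

$$
|G_{de}(z,z')-G_{de}(u,u')|\le\frac\varepsilon4+C\big(\|z-u\|_2^2+\|z'-u'\|_2^2\big). \tag{4}
$$

Fix a positive integer $n\ge 8C\max_d p_d/\varepsilon$, and let $\mathcal Z_d:=\{0,1/n,\dots,1\}^{p_d}$. The matrix with entries $G_{de}(z,z')$, indexed by the pairs $(d,z)$ with $z\in\mathcal Z_d$, is positive semidefinite because $g_*$ is PD. Let $K_0$ be its order and write it as $V^\top V$. The columns $v^{(d)}(z)\in\mathbb R^{K_0}$ of $V$ satisfy

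$$
\big\langle v^{(d)}(z),v^{(e)}(z')\big\rangle=G_{de}(z,z'). \tag{5}
$$

For $x\in\mathcal X_d$, let $Z\in\mathcal Z_d$ have independent coordinates with $nZ_k\sim\mathrm{Bin}(n,u_k)$, and define

$$
h^{(d)}(x):=E\,v^{(d)}(Z).
$$

Draw $Z'$ in the same way for $x'\in\mathcal X_e$, independently of $Z$. Then (5) gives

$$
\big\langle h^{(d)}(x),h^{(e)}(x')\big\rangle=E\,G_{de}(Z,Z'). \tag{6}
$$

Since $E\|Z-u\|_2^2=\sum_k u_k(1-u_k)/n\le p_d/n$, taking expectations in (4) yields

$$
\Big|\big\langle h^{(d)}(x),h^{(e)}(x')\big\rangle-G_{de}(u,u')\Big|\le\frac\varepsilon4+\frac{C(p_d+p_e)}{n}\le\frac\varepsilon2. \tag{7}
$$

Each probability $\mathbb P(Z=z)=\prod_k\binom{n}{nz_k}u_k^{nz_k}(1-u_k)^{n-nz_k}$ is, by (3), a polynomial in the variables $\exp(x_k)$. Hence there are vectors $a_b^{(d)}\in\mathbb R^{K_0}$ with

$$
h^{(d)}(x)=\sum_{b\in\{0,\dots,n\}^{p_d}}a_b^{(d)}\exp\langle b,x\rangle. \tag{8}
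$$

**Step 2: A staircase for the exponential.** Put

$$
s(t):=\sigma(t)-\sigma(t-1)\quad\text{for ReLU},\qquad s(t):=\frac{\sigma(t)-\sigma(-\infty)}{\sigma(+\infty)-\sigma(-\infty)}\quad\text{otherwise}.
$$

In both cases $0\le s\le1$, $s(-\infty)=0$ and $s(+\infty)=1$. Moreover, $s$ applied to an affine function of $x$ is a linear combination of two hidden units. In the second case, the constant term is a multiple of a unit $\sigma(\langle0,x\rangle+c)$ with $\sigma(c)\ne0$.

Let $R$ be an integer that bounds all the exponentials in (8) on their cubes. For $m\in\mathbb N$, set $t_j:=\log(j/m)$, $j=1,\dots,mR$. For every $t\le\log R$,

$$
\sum_{j=1}^{mR}\mathbf 1(t\ge t_j)=\lfloor m\exp(t)\rfloor.
$$

Choose $\gamma>0$ so that the intervals $(t_j-\gamma,t_j+\gamma)$ are disjoint. Then choose $\rho>0$ so that $|s(\rho\tau)-\mathbf 1(\tau\ge0)|\le1/(mR)$ whenever $|\tau|\ge\gamma$.

Replace each indicator in the sum by $s(\rho(t-t_j))$. At most one term has $|t-t_j|<\gamma$, and it changes by at most $1$. The other terms change by at most $1$ in total. Removing the floor costs at most $1$ more, so

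$$
\Big|\exp(t)-\frac1m\sum_{j=1}^{mR}s\big(\rho(t-t_j)\big)\Big|\le\frac3m,\qquad t\le\log R. \tag{9}
$$

**Step 3: Substitution.** Replace each exponential in (8) by the sum in (9) with $t=\langle b,x\rangle$. This gives networks with $K_0$ outputs that converge uniformly to $h^{(d)}$ as $m\to\infty$. The $h^{(d)}$ are bounded, so the inner products also converge uniformly. For large $m$ they are within $\varepsilon/4$ of $\langle h^{(d)}(x),h^{(e)}(x')\rangle$, with strict inequality, for all $d,e,x,x'$. By (7), the left side of (2) is then less than $3\varepsilon/4$.

Finally, let $T_0$ be the total number of hidden units over all views, and concatenate their biases into one vector. Each view uses its own block of units and has zero weights on the others. Any $K\ge K_0$ and $T\ge T_0$ are reached by padding with zeros. $\Box$

## B. Proof of Proposition 3.1

Divide $\mathcal Y$ into $r^{K_*}$ equal subcubes, and let $q(y)$ be the center of a subcube containing $y$, so that $\|q(y)-y\|_\infty\le M'/r$. By uniform continuity, some $r$ depending only on $g_*$ and $\varepsilon$ gives

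$$
|g_*(q(y),q(y'))-g_*(y,y')|\le\varepsilon/4,\qquad y,y'\in\mathcal Y.
$$

In the Lipschitz case the left side is at most $2LM'/r$, so $r=\lceil8LM'/\varepsilon\rceil$ suffices.

Put $K_0:=r^{K_*}$. Factorizing the Gram matrix of $g_*$ on the centers gives vectors $w(y)\in\mathbb R^{K_0}$ with $\langle w(y),w(y')\rangle=g_*(y,y')$ for all centers $y,y'$. In Step 1, use

$$
v^{(d)}(z):=w\big(q(f_*^{(d)}(x_z))\big),
$$

where $x_z\in\mathcal X_d$ corresponds to $z$ under (3). Then (5) and (6) hold up to an error of at most $\varepsilon/4$, and the bound in (7) becomes $3\varepsilon/4$. Equation (8) and Steps 2 and 3 apply as before and add less than $\varepsilon/4$, which proves (2). $\Box$
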